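# Minimax detrending of low-dimensional functional spatial data, with application to kNN estimation of the conditional density and mode

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial functional data are usually detrended by local averaging before a conditional density or mode is estimated. For an $s$-smooth trend observed at $N$ sites of an $M$-dimensional lattice, averaging has accuracy $N^{-s/(2s+M)}$. We show that this rate is not optimal, for any $s$, when the random curves have small ball probabilities of order $h^d$ and every small translation moves a fixed fraction of them proportionally away from their support. The support is unknown and may be a closed manifold or a fractal. Under geometric spatial mixing, and for known $s$ and $d$, the minimax rate for the trend, modulo a constant curve and up to logarithmic factors, is $N^{-a}$, where
$$a=\min\Big\{\frac sM,\ \Big(1+\frac{d_*}{d}\Big)\frac{s}{d_*s+M}\Big\},\qquad d_*=\min(d,2).$$
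For $s\le M/d$ this is the rate of interpolation from noiseless data. The rate is attained in polynomial time by alternating spatial smoothing with comparisons between neighboring curves. For a bounded response without trend, and under Hölder conditions with a mild restriction on their exponents, we deduce the minimax exponents of the conditional density and of a nondegenerate conditional mode. Both are attained by $k$ nearest neighbors estimators.

**Keywords:** $k$ nearest neighbors; spatial functional data analysis; detrending; minimax rate; conditional density; conditional mode

**Mathematics Subject Classification:** 62G05, 62G07, 62G20, 62M30, 62R10

## 1. Introduction

In nonparametric functional data analysis, rates of convergence are governed by small ball probabilities (Ferraty and Vieu [2]). This holds in particular for the $k$ nearest neighbors ($k$NN) method, studied by Kudraszow and Vieu [3] for independent curves and recently by Bouka [4] for spatially dependent ones. Alshahrani et al. [1] studied $k$NN local linear estimators of the conditional density and mode of a stationary functional random field.

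The ozone curves analyzed in [1] are not stationary. Following Hallin et al. [5], the authors subtract a spatial kernel average from each curve. They report that detrending more than halves the prediction error, which is much more than the difference between the estimators they compare. Their theory does not cover this step. We ask how accurately a functional trend can be removed, and what its presence costs in conditional estimation.

The classical answer to the first question is the rate $N^{-s/(2s+M)}$ of Stone [6]. However, the polynomial rates of the functional literature arise from small ball probabilities of order $h^d$. The curves then occupy a $d$-dimensional subset of an infinite-dimensional space, as in the manifold models of Chen and Müller [7]. Unless that subset is flat in some direction, an error in the trend moves the residuals off it. Such an error can be detected by comparing a residual with similar curves recorded at distant sites.

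We determine how much this information is worth when the subset is unknown. The minimax exponent is

$$
a=\begin{cases}
\dfrac sM, & s\le M/d,\\[2mm]
\Big(1+\dfrac2d\Big)\dfrac{s}{2s+M}, & s>M/d,\ d\ge2,\\[2mm]
\dfrac{2s}{ds+M}, & s>M/d,\ d<2.
\end{cases}\tag{1.1}
$$

This holds under geometric mixing and hypotheses (A1)–(A3) below, modulo a constant curve and up to logarithmic factors. The exponent always exceeds $s/(2s+M)$. In the first regime, noise of order one costs no more than the spacing of the lattice. In the second, it acts like Gaussian noise of size $N^{-1/d}$, the distance from a curve to its nearest neighbor. In the third, the information comes from exceptionally close pairs of curves.

Estimation from residuals has been studied by Efromovich [8] and Plancade [9], and regression on estimated covariates by Mammen et al. [10]. These works use first-step estimators with the classical rates. The closest results with faster rates concern scalar errors that put mass of order $t^\kappa$ within distance $t$ of an endpoint. Local extremes then give the exponent $s/(\kappa s+M)$; see Hall and Van Keilegom [11], Jirak et al. [12] and Drees et al. [13]. Applied to one projection of the uniform law on a $d$-sphere, this method has $\kappa=d/2$, and its exponent is strictly smaller than (1.1).

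The idea that low-dimensional noise can be cancelled appears in work on signals in chaotic backgrounds [14, 15]. The criterion behind our iteration is the quadratic entropy of the residuals [16], known in point set registration as kernel correlation [17]. For $d\ge2$ and $s\to\infty$, our rate approaches $N^{-1/2-1/d}$, which also occurs in Monte Carlo integration with nearest neighbor control variates [18]. To our knowledge, neither the upper nor the lower bound in (1.1) was known.

Section 2 describes the model and the estimators. Section 3 gives the hypotheses and the main results, Section 4 treats examples, and Section 5 concludes. The auxiliary results and the lower bounds are proved in the Appendix.

## 2. Model and estimators

### 2.1. The spatial data

Let $\mathbb H$ be a separable infinite-dimensional real Hilbert space with norm $|\cdot|$. Put $\mathcal L_n=\{1,\dots,n\}^M$, $N=n^M$, $\ell=\log N$ and $x_{\mathbf i}=\mathbf i/n$. We observe $(\widetilde Z_{\mathbf i},W_{\mathbf i})$ for $\mathbf i\in\mathcal L_n$, where

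$$\widetilde Z_{\mathbf i}=r(x_{\mathbf i})+Z_{\mathbf i}+\Delta_{\mathbf i}.\tag{2.1}$$

The trend $r:[0,1]^M\to\mathbb H$ is deterministic. The pairs $(Z_{\mathbf i},W_{\mathbf i})\in\mathbb H\times[-1,1]$ all have the law of a pair $(Z,W)$. The law $\mu$ of $Z$ and its support $S$ are unknown. The perturbations satisfy $|\Delta_{\mathbf i}|\le\eta$ for a known $\eta\in[0,\ell^{-3}]$, and allow the curves to lie only near $S$. The responses play no role in the estimation of $r$.

Fix $\Lambda\ge1$, and let $\mathcal B(G)$ be the $\sigma$-field generated by $(Z_{\mathbf i},W_{\mathbf i},\Delta_{\mathbf i})$, $\mathbf i\in G$. We assume throughout the strong mixing condition of [1], with geometric decay:

$$\sup_{E\in\mathcal B(G),\,E'\in\mathcal B(G')}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le\Lambda(\#G+\#G'+1)^\Lambda e^{-\operatorname{dist}(G,G')/\Lambda}.\tag{2.2}$$

A constant curve can be moved from $r$ to $Z$ without changing the data or the distances between residuals. We therefore measure the error by $\operatorname{osc}(\hat r-r)$, where

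$$\operatorname{osc}(u)=\max_{\mathbf i,\mathbf j\in\mathcal L_n}|u(x_{\mathbf i})-u(x_{\mathbf j})|.$$

The positive constants $c,C$ depend only on $\Lambda$, $M$ and the exponents in the hypotheses. We always take $N$ sufficiently large.

### 2.2. Methodology

**Sublattices.** Let $T=\lceil\ell^2\rceil$, $p=2T(T+1)$ and $n'=\lfloor n/p\rfloor$. Define

$$I_q=\big\{(qT+1)(1,\dots,1)+p\,\mathbf j:\ \mathbf j\in\{0,\dots,n'-1\}^M\big\},\qquad q=0,\dots,2T+1.$$

Each $I_q$ has $N'=(n')^M\ge cN\ell^{-4M}$ sites. Distinct sites in their union are at least $T$ apart.

**Spatial smoother.** With $a$ as in (1.1), put

$$\tau=N^{-a},\qquad \rho=\ell^{10}\tau^{1/s},\qquad m=N'\rho^M.$$

Since $a\le s/M$, we have $n\rho/p\to\infty$. On each $I_q$, let $w_{\mathbf i}(x)$ be the tensor product of the one-dimensional least squares local polynomial weights of degree $\lceil s\rceil-1$ and half-width $\rho$. These weights reproduce polynomials of degree less than $s$, and vanish when $|x_{\mathbf i}-x|>C\rho$. The rescaled Gram matrices approach those of monomials on intervals of length between 1 and 2, so they are uniformly invertible. Hence, as in [19, Section 1.6],

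$$\sum_{\mathbf i}w_{\mathbf i}(x)=1,\qquad \max_{\mathbf i}|w_{\mathbf i}(x)|\le C/m,\qquad\sum_{\mathbf i}|w_{\mathbf i}(x)|\le C.\tag{2.3}$$

**Functional bandwidths.** Let $\tau_1=\max(\tau,N^{-1/d})$ if $d\ge2$, and $\tau_1=\tau$ if $d<2$. Put

$$K_0=10s+2+4M/d,\qquad h_\infty=\ell^{K_0}\tau_1+\ell^2\eta,\qquad h_t=2^{-t}/\ell+h_\infty .$$

**Iteration.** For $v\in\mathbb H$, let

$$\psi(v)=ve^{-|v|^2/2},\qquad\text{so that}\qquad \psi'(v)=e^{-|v|^2/2}(\mathrm{Id}-v\otimes v).$$

Start from the ordinary smoother $\hat r_0(x)=\sum_{\mathbf i\in I_0}w_{\mathbf i}(x)\widetilde Z_{\mathbf i}$. For $t=0,\dots,T-1$, write $h=h_t$, $I=I_{2t+1}$, $I'=I_{2t+2}$ and $y_{\mathbf i}=\widetilde Z_{\mathbf i}-\hat r_t(x_{\mathbf i})$. Compute

$$G_{\mathbf i}=\frac{h^{1-d}}{N'}\sum_{\mathbf j\in I}\psi\Big(\frac{y_{\mathbf i}-y_{\mathbf j}}h\Big),\qquad \widehat J=\frac{h^{-d}}{N'^2}\sum_{\mathbf i\in I'}\sum_{\mathbf j\in I}\psi'\Big(\frac{y_{\mathbf i}-y_{\mathbf j}}h\Big),$$

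and set

$$\hat r_{t+1}(x)=\sum_{\mathbf i\in I'}w_{\mathbf i}(x)\big[\hat r_t(x_{\mathbf i})+\widehat J^{-1}G_{\mathbf i}\big].\tag{2.4}$$

If $\widehat J$ is not invertible, leave the estimate unchanged. The final estimator is $\hat r=\hat r_T$. All iterates take values in the span of the observed curves, so they can be computed from the Gram matrix in a number of operations polynomial in $N$.

The bracket in (2.4) acts as a new observation of $r(x_{\mathbf i})$. Its noise has scale $h$, because only curves within about $h$ of $y_{\mathbf i}$ contribute to it. It also has a bias, which we do not try to make small. The same reference curves are used at every site, so this bias is essentially a constant curve and cancels in the oscillation.

**Conditional estimators.** Put

$$\hat c=\frac1{N'}\sum_{\mathbf j\in I_0}\big(\widetilde Z_{\mathbf j}-\hat r(x_{\mathbf j})\big),\qquad \widehat Z_{\mathbf i}=\widetilde Z_{\mathbf i}-\hat r(x_{\mathbf i})-\hat c.$$

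Let $\hat h$ be the distance from a given curve $z$ to its $k$th nearest neighbor among the $\widehat Z_{\mathbf i}$, $\mathbf i\in I_{2T+1}$. With $L(t)=(1-|t|)_+$, $L_b=b^{-1}L(\cdot/b)$, and sums over $I_{2T+1}$, define

$$\hat f(w\mid z)=\frac{\sum L(|\widehat Z_{\mathbf i}-z|/\hat h)\,L_b(w-W_{\mathbf i})}{\sum L(|\widehat Z_{\mathbf i}-z|/\hat h)},\qquad\hat\theta(z)\in\arg\max_{|w|\le1}\hat f(w\mid z),\tag{2.5}$$

where $0/0=0$.

## 3. Rates of convergence

### 3.1. The trend estimator

Let $d>0$ and $s>0$ be real numbers. We use the following hypotheses.

- **(A1):** $S\subset B(0,\Lambda)$, and $\Lambda^{-1}t^d\le\mu(B(z,t))\le\Lambda t^d$ for all $z\in S$ and $0<t\le1$.
- **(A2):** For every $v\in\mathbb H$ with $|v|\le1/\Lambda$,
$$\mu\{z:\operatorname{dist}(z+v,S)\ge|v|/\Lambda\}\ge1/\Lambda.$$
- **(A3):** For every $x\in[0,1]^M$ there is an $\mathbb H$-valued polynomial $P_x$ of degree less than $s$ such that $|r(x')-P_x(x')|\le\Lambda|x'-x|^s$ for all $x'\in[0,1]^M$.

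**Remark 3.1. On the hypotheses.** *(A1) is the usual uniform small ball condition in its polynomial form, and (A3) is Hölder smoothness. We assume no smoothness of $S$ and no bound on joint small ball probabilities.*

*(A2) excludes flat directions, and it cannot be dropped. Suppose that $\mu$ is uniform on a unit cube and the curves are independent. Two trends that differ by a bump of height $\epsilon$ and width $\epsilon^{1/s}$, parallel to an edge, give laws within $CN\epsilon^{1+M/s}$ in total variation. The exponent is then at most $s/(s+M)$, which is less than $s/M$.*

**Theorem 3.1.** *Under (2.2) and (A1)–(A3), there is $K=K(s,d,M)$ such that, for $N\ge N_0(s,d,M,\Lambda)$,*

$$\mathbb P\big\{\operatorname{osc}(\hat r-r)>\ell^K(N^{-a}+\eta)\big\}\le N^{-2}.$$

*In particular, the bound holds almost completely.*

The exponent cannot be improved, even for independent data.

**Theorem 3.2.** *Let $s,d>0$ and $M\ge1$. For sufficiently large $\Lambda$ and $K$,*

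$$\liminf_{n\to\infty}\ \inf_{\check r}\ \sup\ \mathbb P\big\{\operatorname{osc}(\check r-r)\ge\ell^{-K}N^{-a}\big\}\ge\tfrac12.$$

*The infimum is over all estimators. The supremum is over all models satisfying (A1)–(A3) with independent observations and $\eta=0$.*

Theorem 3.1 rests on two lemmas and a proposition. Their proofs, and that of Theorem 3.2, are in the Appendix. Enumerate the sites of $I_0,I_1,\dots,I_{2T+1}$, one sublattice after another.

**Lemma 3.1.** *Assume (2.2) and (A1), and fix $A>0$. On an enlarged probability space there are pairs $(Z^*_{\mathbf i},W^*_{\mathbf i})$ with the law of $(Z,W)$, each independent of all the original and starred variables at earlier sites, such that the event*

$$\Omega=\big\{|Z_{\mathbf i}-Z^*_{\mathbf i}|+|W_{\mathbf i}-W^*_{\mathbf i}|\le N^{-A}\text{ at all these sites}\big\}$$

*has probability at least $1-N^{-4}$.*

The next lemma turns (A2) into a lower bound that is uniform over scales and directions.

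**Lemma 3.2.** *Assume (A1) and (A2), and let $Z,Z'$ be independent with law $\mu$. For $0<h\le c$,*

$$J_h:=h^{-d}\,\mathbb E\,\psi'\big((Z-Z')/h\big)\ \ge\ c\,\mathrm{Id}.$$

Take $A\ge a$, and put $\eta'=\eta+N^{-A}$ and $\Theta(h)=1+\ell/(N'h^d)$. For $h\ge h_\infty$, our choices give

$$m\ge c\ell^6N\tau^{M/s}\ge c\ell^6,\qquad N'h^d\ge cN\tau_1^d.$$

If $d\ge2$ or $s\le M/d$, then $N\tau_1^d\ge1$. In the remaining case, $N^2\tau^{M/s+d}=1$. Thus $mN'h^d\ge c\ell^6$ in all cases. Together with the definition of $h_\infty$, this yields

$$\Theta(h)\ell/m\le C\ell^{-4},\qquad \rho^s+\eta'\le3h/\ell^2\qquad(h\ge h_\infty).\tag{3.1}$$

**Proposition 3.1.** *Under the hypotheses of Theorem 3.1, put $\omega_t=\operatorname{osc}(\hat r_t-r)$. For each $t<T$, outside an event of probability at most $N^{-4}$, the following holds on $\Omega\cap\{\omega_t\le h_t/\ell\}$:*

$$\omega_{t+1}\le C\Big(\frac{\omega_t}{\ell}+\rho^s+\eta'+h_t\sqrt{\frac{\Theta(h_t)\ell}{m}}\Big).\tag{3.2}$$

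We also use Bernstein's inequality in a Hilbert space (Pinelis [21]). If the $\xi_i$ are independent and centered, with $|\xi_i|\le B$ and $\sum\mathbb E|\xi_i|^2\le V$, then

$$\mathbb P\Big\{\Big|\sum\xi_i\Big|\ge y\Big\}\le2\exp\Big(-\frac{y^2}{2V+2By/3}\Big).\tag{3.3}$$

*Proof of Theorem 3.1.* By (A3), polynomial reproduction and (2.3),

$$\Big|\sum_{\mathbf i}w_{\mathbf i}(x)r(x_{\mathbf i})-r(x)\Big|\le C\rho^s.\tag{3.4}$$

Apply (3.3) to $\sum_{\mathbf i\in I_0}w_{\mathbf i}(x)(Z^*_{\mathbf i}-\mathbb EZ)$ at each of the $N$ sites. On $\Omega$, outside an event of probability $N^{-4}$,

$$\omega_0\le C\big(\rho^s+\eta'+\sqrt{\ell/m}\big)\le C\ell^{-5/2}\le h_0/\ell.$$

Discard this event, $\Omega^c$, and the exceptional events of Proposition 3.1. Their total probability is at most $(T+2)N^{-4}\le N^{-2}$.

If $\omega_t\le h_t/\ell$, then (3.1) and (3.2) give $\omega_{t+1}\le Ch_t/\ell^2$. This is at most $h_{t+1}/\ell$, because $h_{t+1}\ge h_t/2$. By induction, $\omega_t\le h_t/\ell$ for all $t\le T$. For $t\ge T/2$ we have $h_t\le2h_\infty$, which proves the theorem when $\tau_1=\tau$.

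Otherwise, $d\ge2$, $s>M/d$ and $\tau_1=N^{-1/d}$. Then $\Theta(h_t)\le C\ell$, and (1.1) gives $N^{-1/d}(N\tau^{M/s})^{-1/2}=\tau$. For $t\ge T/2$, inequality (3.2) therefore implies

$$\omega_{t+1}\le\omega_t/2+C(\ell^{K_0}\tau+\eta).$$

Iterating gives $\omega_T\le2^{1-T/2}+C(\ell^{K_0}\tau+\eta)$. The theorem follows with $K=K_0+1$. ∎

**Remark 3.2.** *The iteration is essential. For independent curves, the mean squared error of a linear smoother in a fixed direction depends on the centered noise only through its variance. It equals the error under Gaussian noise, so Stone's lower bound $N^{-s/(2s+M)}$ applies to its worst-case root mean squared error. The kernel detrending of [1], with any deterministic bandwidth, is therefore suboptimal by a power of $N$ under (A1)–(A3).*

### 3.2. The kNN conditional density and mode estimators

In this subsection $\eta=0$, and $z\in S$ is fixed. Let $\varpi_1\in(0,1]$ and $\varpi_2\in(0,2]$, and put

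$$D=d+2\varpi_1+\varpi_1/\varpi_2,\qquad\gamma=\min(s/M,\,1/D).$$

- **(A4):** $\mathbb EZ=0$ and $D\ge2$. The conditional density of $W$ satisfies $f\le\Lambda$ and
$$\sup_w|f(w\mid z_1)-f(w\mid z_2)|\le\Lambda|z_1-z_2|^{\varpi_1},\qquad z_1,z_2\in S.$$
Each $f(\cdot\mid z_1)$ is Hölder of order $\varpi_2$ on $\mathbb R$, in the sense of (A3).
- **(A5):** $\varpi_2=2$, and there is $\theta(z)\in[-1,1]$ such that $f(\theta(z)\mid z)-f(w\mid z)\ge(w-\theta(z))^2/\Lambda$ for $|w|\le1$.

The condition $\mathbb EZ=0$ identifies the constant curve. The condition $D\ge2$ is automatic if $d\ge2$ or $\varpi_1=1$. In (2.5), choose

$$k=\lceil N'h_*^d\rceil,\qquad h_*=\ell^{K_1}N^{-\gamma},\qquad b=N^{-\gamma\varpi_1/\varpi_2},$$

where $K_1=K_1(s,d,M)$ is sufficiently large.

**Theorem 3.3.** *Under (2.2) and (A1)–(A4), there is $K$ such that, with probability at least $1-2N^{-2}$,*

$$\sup_w|\hat f(w\mid z)-f(w\mid z)|\le\ell^KN^{-\gamma\varpi_1}.$$

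*If (A5) also holds, then $|\hat\theta(z)-\theta(z)|\le\ell^KN^{-\gamma\varpi_1/2}$ on the same event.*

**Theorem 3.4.** *Fix $z\ne0$, suppose $D\ge2$, and let $\Lambda$ be sufficiently large. Consider the models with independent observations, $\eta=0$ and $z\in S$ that satisfy (A1)–(A4). Every estimator of $f(\cdot\mid z)$ has uniform error at least $cN^{-\gamma\varpi_1}$, with probability at least $1/4$, in one of these models. If (A5) is added, the same holds for every estimator of $\theta(z)$, with error $cN^{-\gamma\varpi_1/2}$. Here $c$ may depend on $|z|$.*

Both proofs are in the Appendix. They also show that $\gamma$ is replaced by $1/D$ when the trend is known. Hence an unknown functional trend leaves the two minimax exponents unchanged **if and only if $s\ge M/D$**.

## 4. Applications

### 4.1. Curves on a manifold

**Proposition 4.1.** *Let $S$ be a compact $d$-dimensional $C^1$ submanifold of $\mathbb H$, possibly with boundary. Suppose that $\mu$ has a density with respect to volume that is bounded above and away from zero. If no nonzero vector is tangent to $S$ at every point, then (A1) and (A2) hold for some $\Lambda$. This is always the case when $S$ has no boundary.*

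*Proof.* Finitely many bi-Lipschitz charts give (A1). Let $\Pi_z$ be the orthogonal projection onto the tangent space at $z$. The operator $\int\Pi_z\,d\mu(z)$ is positive, has trace $d$, and has norm at most 1. Its norm is therefore an eigenvalue. An eigenvector with eigenvalue 1 would be tangent almost everywhere, hence everywhere by continuity. So the norm equals $1-\kappa$ for some $\kappa>0$.

It follows that $\int|v-\Pi_zv|^2d\mu(z)\ge\kappa|v|^2$, and thus

$$\mu\{z:|v-\Pi_zv|^2\ge\kappa|v|^2/2\}\ge\kappa/2.$$

A point $z'\in S$ nearest to $z+v$ satisfies $|z'-z|\le2|v|$. By compactness and $C^1$ regularity, $|(\mathrm{Id}-\Pi_z)(z'-z)|=o(|v|)$ uniformly. Hence $\operatorname{dist}(z+v,S)\ge|v-\Pi_zv|-o(|v|)$, which gives (A2).

If $S$ has no boundary, a nonzero $v$ is normal to $S$ at any maximizer of $\langle v,\cdot\rangle$, so it is not tangent there. ∎

The proposition covers phase variation $Z(t)=g(t-U)$, where $g$ is an unknown nonconstant periodic $C^1$ profile and $U$ has a positive continuous density on the circle. It also covers frequency variation $Z(t)=\cos(2\pi Ut)$ in $L^2[0,1]$, with $U$ uniform on $[1,2]$. The curves simulated in [1] contain in addition a Gaussian multiple of $t$. That term is a flat direction and falls outside our hypotheses.

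### 4.2. Size of the gain

Table 1 gives the exponents for planar data.

**Table 1.** Exponents of the trend error for $M=2$.

| | Linear smoothing | $d=1$ | $d=2$ | $d=4$ |
|---|---|---|---|---|
| $s=1$ | $1/4$ | $1/2$ | $1/2$ | $3/8$ |
| $s=2$ | $1/3$ | $1$ | $2/3$ | $1/2$ |

Exponents above $1/2$ are possible because the loss ignores a constant curve.

For $M=d=2$ and $\varpi_1=\varpi_2=1$, the optimal $k$NN radius with a known trend is $N^{-1/5}$. Up to logarithmic factors, linear detrending reaches this accuracy only when $s\ge2/3$. The iteration (2.4) reaches it when $s\ge2/5$. Below $2/5$, no method attains the known-trend exponent of the conditional density.

## 5. Conclusions

For geometrically mixing curves on an unknown $d$-dimensional set satisfying (A1) and (A2), the minimax exponent of detrending is (1.1). It exceeds the classical exponent for every smoothness of the trend. Under (A4) and (A5), applying $k$NN estimators to the resulting residuals gives the minimax exponents of the conditional density and mode.

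The results are asymptotic, and no numerical study is reported. Several questions remain open.

- The powers of $\log N$ have not been optimized, and the tuning uses $s$ and $d$.
- Polynomial mixing, as assumed in [1], and a simultaneous trend in the response are not covered.
- The lower bound for $s>M/d$ uses rough supports. Smooth manifolds may permit still faster rates in that regime.

## Appendix

We use two consequences of (A1). Its lower bound shows that, for $t\le1$, the set $S$ can be covered by $Ct^{-d}$ balls of radius $t$. Its upper bound gives $\mu(B(y,t))\le Ct^d$ for all $y\in\mathbb H$ and $t>0$. Summing over annuli, we obtain

$$\sup_{y\in\mathbb H}\int e^{-|z-y|^2/(8h^2)}\,d\mu(z)\le Ch^d.\tag{a1}$$

### Proof of Lemma 3.1

We use discretization and coupling, as in Bradley [20]. Partition $S\times[-1,1]$ into $Q\le CN^{A(d+1)}$ cells of diameter at most $N^{-A}$ for the sum of the two distances. Let $\kappa_{\mathbf i}$ be the cell containing $(Z_{\mathbf i},W_{\mathbf i})$, and let $\mathcal G$ be generated by the original variables at earlier sites. For each cell $E$, condition (2.2) gives

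$$\mathbb E\big|\mathbb P(\kappa_{\mathbf i}=E\mid\mathcal G)-\mathbb P(\kappa_{\mathbf i}=E)\big|\le2\alpha_N,\qquad\alpha_N=\Lambda(N+1)^\Lambda e^{-T/\Lambda}.$$

Adding earlier auxiliary randomizations to $\mathcal G$ does not change this conditional probability, since they are independent of the field.

A conditional maximal coupling now gives a cell $\kappa^*_{\mathbf i}$ that has the law of $\kappa_{\mathbf i}$, is independent of the past, and satisfies $\mathbb P(\kappa^*_{\mathbf i}\ne\kappa_{\mathbf i})\le Q\alpha_N$. Using fresh randomness, draw $(Z^*_{\mathbf i},W^*_{\mathbf i})$ from the law of $(Z,W)$ conditioned on that cell. Then $\mathbb P(\Omega^c)\le NQ\alpha_N\le N^{-4}$, because $T\ge\ell^2$. ∎

### Proof of Lemma 3.2

The Gaussian kernel is positive definite on $\mathbb H$. Hence there is a continuous map $\Phi$ into a Hilbert space with $\langle\Phi(y),\Phi(y')\rangle=e^{-|y-y'|^2/(2h^2)}$. Put

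$$\Psi(v)=h^{-d/2}\,\mathbb E\,\Phi(Z+v),\qquad Q(v)=h^{-d}\,\mathbb E\,e^{-|Z-Z'+v|^2/(2h^2)}.$$

The function $Q$ is smooth and even, $Q''(0)=-J_h/h^2$, and

$$|\Psi(v)-\Psi(v')|^2=2Q(0)-2Q(v-v').$$

Divide the segment $[0,v]$ into $j$ equal parts, apply the triangle inequality, and let $j\to\infty$. This gives

$$|\Psi(v)-\Psi(0)|\le\langle J_hv,v\rangle^{1/2}/h.\tag{a2}$$

Let $R$ be a constant to be chosen. Suppose that $h\le\min\{1,1/(R\Lambda)\}$, and take any $v$ with $|v|=Rh$. Define

$$E=\{z:\operatorname{dist}(z+v,S)\ge Rh/\Lambda\},\qquad\Psi_E=h^{-d/2}\,\mathbb E[\mathbf 1_E(Z)\Phi(Z+v)].$$

By (a1), $|\Psi_E|^2\le Q(0)\le C$. By (A1) and (A2),

$$\langle\Psi_E,\Psi(v)\rangle=h^{-d}\,\mathbb E\big[\mathbf 1_E(Z)e^{-|Z-Z'|^2/(2h^2)}\big]\ge e^{-1/2}\Lambda^{-2}.$$

For $Z\in E$ we have $|Z+v-Z'|\ge Rh/\Lambda$. Split the exponent into two equal parts and apply (a1) to one of them. This yields

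$$\langle\Psi_E,\Psi(0)\rangle\le Ce^{-R^2/(4\Lambda^2)}.$$

Choose $R$ so that this is at most $e^{-1/2}\Lambda^{-2}/2$. The Cauchy–Schwarz inequality then gives $|\Psi(v)-\Psi(0)|\ge c$. By (a2), $\langle J_hv,v\rangle\ge c^2|v|^2/R^2$, and the direction of $v$ was arbitrary. ∎

### Proof of Proposition 3.1

Write $h=h_t\le3/\ell$, $\omega=\omega_t\le h/\ell$ and $\Theta=\Theta(h)$. Condition on all original and starred variables preceding $I$. The vectors $u_{\mathbf i}=r(x_{\mathbf i})-\hat r_t(x_{\mathbf i})$ are then fixed, and their convex hull $\mathcal U$ has diameter $\omega$. The $Z^*_{\mathbf i}$, $\mathbf i\in I\cup I'$, are independent with law $\mu$.

Put $y^*_{\mathbf i}=Z^*_{\mathbf i}+u_{\mathbf i}$, and define $G^*_{\mathbf i}$ and $\widehat J^*$ by using $y^*$ in place of $y$. On $\Omega$, $|y_{\mathbf i}-y^*_{\mathbf i}|\le\eta'$. We shall apply (3.3) polynomially many times, with constants large enough that the total failure probability is at most $N^{-4}$.

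Whenever $|v'-v|\le1$,

$$|\psi(v')|+\|\psi'(v')\|+\|\psi''(v')\|\le Ce^{-|v|^2/4}.\tag{a3}$$

For concentration inequalities, we regard an operator $\lambda\,\mathrm{Id}+B$, with $B$ Hilbert–Schmidt, as an element of the Hilbert space with norm $(\lambda^2+\|B\|_{HS}^2)^{1/2}$. This norm controls the operator norm, and the bound on $\psi'$ in (a3) holds for it too.

*Step 1: an envelope.* Define

$$\mathcal E(z)=\frac1{N'h^d}\sum_{\mathbf j\in I}e^{-|z-Z^*_{\mathbf j}|^2/(4h^2)}.$$

By (a1), $\int\mathcal E\,d\mu\le C$ for every value of the $Z^*_{\mathbf j}$. If $|z-z_0|\le h$, each summand is at most $Ce^{-|z_0-Z^*_{\mathbf j}|^2/(8h^2)}$. By (a1) and (3.3), the sum of the latter terms is at most $C(N'h^d+\ell)$, simultaneously for all $z_0$ in an $h$-net of $S$ of size $Ch^{-d}$. Therefore

$$\sup_S\mathcal E\le C\Theta,\qquad\int\mathcal E^2d\mu\le C\Theta.$$

Condition also on the $Z^*_{\mathbf j}$, $\mathbf j\in I$. Let $F_{\mathbf i}$ be given Hilbert-valued functions with $|F_{\mathbf i}|\le C\mathcal E$ on $S$. Let $\lambda_{\mathbf i}$ be weights with $\max|\lambda_{\mathbf i}|\le C/m$ and $\sum|\lambda_{\mathbf i}|\le C$. Then (3.3) and (3.1) give

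$$\Big|\sum_{\mathbf i\in I'}\lambda_{\mathbf i}\Big(F_{\mathbf i}(Z^*_{\mathbf i})-\int F_{\mathbf i}\,d\mu\Big)\Big|\le C\sqrt{\Theta\ell/m}\le C\ell^{-2}.\tag{a4}$$

We use this with the weights $1/N'$, and with $w_{\mathbf i}(x)$ and $|w_{\mathbf i}(x)|$ for every lattice site $x$.

*Step 2: the perturbations.* Taking $F_{\mathbf i}=\mathcal E$ in (a4) shows that $\sum|w_{\mathbf i}(x)|\mathcal E(Z^*_{\mathbf i})$ and $N'^{-1}\sum\mathcal E(Z^*_{\mathbf i})$ are at most $C$. Since $\omega+2\eta'\le h$, the mean value inequality and (a3) give, on $\Omega$,

$$\sum_{\mathbf i\in I'}|w_{\mathbf i}(x)|\,|G_{\mathbf i}-G^*_{\mathbf i}|\le C\eta',\qquad\|\widehat J-\widehat J^*\|\le C\eta'/h\le C/\ell.\tag{a5}$$

*Step 3: the mean correction.* Put

$$g(u)=\frac{h^{1-d}}{N'}\sum_{\mathbf j\in I}\int\psi\Big(\frac{z+u-y^*_{\mathbf j}}h\Big)d\mu(z),\qquad\Gamma(y)=h^{-d}\int\psi'\Big(\frac{z+y}h\Big)d\mu(z).$$

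Then

$$g'(u)=\frac1{N'}\sum_{\mathbf j\in I}\Gamma(u-u_{\mathbf j}-Z^*_{\mathbf j}).$$

By (a1) and (a3), $\Gamma$ is bounded in the Hilbert norm above and is $C/h$-Lipschitz in operator norm. Moreover, $\mathbb E\,\Gamma(-Z)=J_h$. Apply (3.3) to the variables $\Gamma(-Z^*_{\mathbf j})$, $\mathbf j\in I$, before conditioning on them. We get

$$\sup_{u\in\mathcal U}\|g'(u)-J_h\|\le C\big(\sqrt{\ell/N'}+\omega/h\big)\le C/\ell.\tag{a6}$$

The conditional mean of $\widehat J^*$ is $N'^{-1}\sum_{\mathbf i\in I'}g'(u_{\mathbf i})$. Hence (a4)–(a6) and Lemma 3.2 imply

$$\|\widehat J-J_h\|\le C/\ell,\qquad\|\widehat J^{-1}\|\le C.$$

Fix $u^\circ\in\mathcal U$. Integrating $g'$ along the segment from $u^\circ$ to $u_{\mathbf i}$ gives

$$\big|\widehat J^{-1}\big(g(u_{\mathbf i})-g(u^\circ)\big)-(u_{\mathbf i}-u^\circ)\big|\le C\omega/\ell.\tag{a7}$$

*Step 4: conclusion.* The conditional mean of $G^*_{\mathbf i}$ is $g(u_{\mathbf i})$, and $|G^*_{\mathbf i}|\le Ch\,\mathcal E(Z^*_{\mathbf i})$. By (a4) and (a5),

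$$\Big|\sum_{\mathbf i\in I'}w_{\mathbf i}(x)\big(G_{\mathbf i}-g(u_{\mathbf i})\big)\Big|\le C\big(\eta'+h\sqrt{\Theta\ell/m}\big).$$

Substitute $\hat r_t(x_{\mathbf i})=r(x_{\mathbf i})-u_{\mathbf i}$ into (2.4), and use the last bound together with (2.3), (3.4) and (a7). At every lattice site $x$,

$$\Big|\hat r_{t+1}(x)-r(x)-\big(\widehat J^{-1}g(u^\circ)-u^\circ\big)\Big|\le C\Big(\frac\omega\ell+\rho^s+\eta'+h\sqrt{\frac{\Theta\ell}m}\Big).$$

The vector $\widehat J^{-1}g(u^\circ)-u^\circ$ does not depend on $x$, so (3.2) follows. ∎

### Proof of Theorem 3.2

Take $W_{\mathbf i}=0$ throughout.

*Step 1: admissible laws.* Let $q=\lfloor d\rfloor+1$, and choose $\lambda<1/2$ with $2\lambda^{d/q}=1$. Let $\mu_0$ be the centered product of $q$ symmetric Cantor measures with contraction ratio $\lambda$. Its support is $S_0\subset\mathbb R^q\subset\mathbb H$, and it satisfies (A1) by self-similarity.

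To check (A2), consider one factor and a small $t>0$. Its intervals of level $l$ have length $\lambda^l$ and are separated by at least $(1-2\lambda)\lambda^{l-1}$. Take the largest $l$ for which this separation is at least $2t$, so that $\lambda^l\le Ct$. The points within $t/2$ of the right endpoint of their level-$l$ interval have total mass at least $c$. After translation by $t$, they are at least $t/2$ away from the Cantor set. Negative $t$ is symmetric. Applying this to a largest coordinate of $v$ proves (A2) in $\mathbb R^q$.

In all the constructions, a component of $v$ orthogonal to a subspace containing the support adds its squared norm to the squared distance. It therefore suffices to check (A2) within such a subspace.

Let $e$ be a unit vector orthogonal to $\mathbb R^q$, let $\xi\sim\mu_0$, and write $v=v'+te$ with $v'\in\mathbb R^q$. The following two families satisfy (A1) and (A2) with a common $\Lambda$.

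(i) *Layers.* Let $Z=\xi+Ye$, where $Y$ is independent of $\xi$ and takes finitely many values in $[-2,2]$, each with probability at least $1/9$. Ball probabilities are within a factor 9 of those of $\mu_0$, which gives (A1). On the extreme layer in the direction of $t$,

$$\operatorname{dist}(Z+v,S)^2=\operatorname{dist}(\xi+v',S_0)^2+t^2,$$

which gives (A2).

(ii) *Graphs.* Let $Z=\xi+g(\xi)e$, where $g:\mathbb R^q\to[-1,1]$ is 1-Lipschitz. The graph map is bi-Lipschitz, so (A1) holds. If $|t|\le2|v'|$, use $\operatorname{dist}(Z+v,S)\ge\operatorname{dist}(\xi+v',S_0)$. If $|t|>2|v'|$, use the function $\xi'+ye\mapsto y-g(\xi')$. It is $\sqrt2$-Lipschitz, vanishes on $S$, and has absolute value at least $|t|/2$ at $Z+v$. Thus (A2) holds in both cases.

Fix a smooth $\varphi:\mathbb R^M\to[0,1]$, supported in $B(0,1/2)$, with $\varphi(0)=1$.

*Step 2: the case $s\le M/d$.* Put $\delta=N^{-s/M}$. Let $\xi_{\mathbf i}\sim\mu_0$, let $U_{\mathbf i}$ and $V_{\mathbf i}$ be uniform on $\{-1,0,1\}$, and take all these variables independent. Compare

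$$\begin{aligned}
&\text{(I)}&&Z_{\mathbf i}=\xi_{\mathbf i}+\delta U_{\mathbf i}e,&&r(x)=\delta\sum_{\mathbf i}V_{\mathbf i}\,\varphi(nx-\mathbf i)\,e,\\
&\text{(II)}&&Z_{\mathbf i}=\xi_{\mathbf i}+\delta(U_{\mathbf i}+V_{\mathbf i})e,&&r=0.
\end{aligned}\tag{a8}$$

Every realization of the trend in (I) satisfies (A3) for large $\Lambda$. Thus (I) is a mixture of admissible models, and its observations have exactly the same law as those of (II). In (I), $\operatorname{osc}(r)\ge\delta$ except with probability $3^{1-N}$.

An estimator with $\operatorname{osc}(\check r)\ge\delta/2$ has error at least $\delta/2$ in (II). Otherwise it has error at least $\delta/2$ in (I), outside the exceptional event. This proves the claim in this case.

*Step 3: the case $s>M/d$.* We put a prior on the graphs in (ii). For $0\le l\le l_*=\lceil(3/d)\log_2N\rceil+2$, let $\mathcal N_l$ be a maximal $2^{-l}$-separated subset of $S_0$. With independent standard normal coefficients $\varepsilon_{l,y}$, define

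$$g(\xi)=\ell^{-2}\sum_{l=0}^{l_*}\sum_{y\in\mathcal N_l}\varepsilon_{l,y}\big(2^{1-l}-|\xi-y|\big)_+.$$

The supports at each level have bounded overlap, and the number of coefficients is polynomial in $N$. With probability tending to one, all coefficients are $O(\sqrt\ell)$. The supremum norm and the Lipschitz constant of $g$ are then at most $C\ell^{-1/2}\le1$, so the graph is admissible.

Compare the trend $r_0=0$ with

$$r_1(x)=2\ell^{-K}\tau\,\varphi\big((x-x_0)/\tau^{1/s}\big)\,e,$$

where $x_0$ is a lattice site. Both satisfy (A3), and $\operatorname{osc}(r_1-r_0)=2\ell^{-K}\tau$. The set $\mathcal V$ of sites where they differ has at most $CN\tau^{M/s}$ elements.

The observations are equivalent to the pairs $\big(\xi_{\mathbf i},\,g(\xi_{\mathbf i})+\langle r(x_{\mathbf i}),e\rangle\big)$. Given all the $\xi_{\mathbf i}$, the second coordinates form a Gaussian vector. Its covariance matrix $\Sigma$ is the same under both trends.

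Put $R_{\mathbf i}=\min_{\mathbf j\ne\mathbf i}|\xi_{\mathbf i}-\xi_{\mathbf j}|$. Then $\mathbb P(R_{\mathbf i}\le t)\le CNt^d$, so $\min_{\mathbf i}R_{\mathbf i}\ge N^{-3/d}$ with probability $1-O(1/N)$. On this event, take the smallest $l\ge0$ with $3\cdot2^{-l}\le R_{\mathbf i}$. It satisfies $l\le l_*$ and $2^{-l}\ge cR_{\mathbf i}$.

Choose $y\in\mathcal N_l$ within $2^{-l}$ of $\xi_{\mathbf i}$. The corresponding bump is at least $2^{-l}$ at $\xi_{\mathbf i}$ and vanishes at every other sample point. Keeping only these bumps in the covariance gives

$$\Sigma\ge c\ell^{-4}\operatorname{diag}(R_{\mathbf i}^2).$$

The conditional Kullback–Leibler divergence is therefore at most

$$C\ell^{4-2K}\tau^2\sum_{\mathbf i\in\mathcal V}R_{\mathbf i}^{-2}\le C\ell^{4-2K}\Big(\tau^{d_*}\sum_{\mathbf i\in\mathcal V}R_{\mathbf i}^{-d_*}\Big)^{2/d_*},\tag{a9}$$

where $d_*=\min(d,2)$. Integrating the tail bound for $R_{\mathbf i}$ gives

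$$\mathbb E\big[R_{\mathbf i}^{-d_*}\mathbf 1\{R_{\mathbf i}\ge N^{-3/d}\}\big]\le C\ell N^{d_*/d}.$$

By (1.1), $\tau^{d_*+M/s}N^{1+d_*/d}=1$. Markov's inequality shows that the last parenthesis in (a9) is at most $\ell^2$ with probability tending to one.

For $K\ge3+2/d_*$, the divergence thus tends to zero in probability. By Pinsker's inequality, the total variation distance between the two mixtures tends to zero. An estimator with error less than $\ell^{-K}\tau$ identifies the correct trend, so one of its two error probabilities is at least $1/2-o(1)$. The inadmissible graphs have prior probability $o(1)$, which completes the proof. ∎

### Proof of Theorem 3.3

Write $\widehat Z_{\mathbf i}=Z_{\mathbf i}+v_{\mathbf i}$. The vectors $v_{\mathbf i}=r(x_{\mathbf i})-\hat r(x_{\mathbf i})-\hat c$ depend only on data preceding $I_{2T+1}$. We have $a\ge\min(s/M,1/d)\ge\gamma$ and $\gamma\le1/2$. By Theorem 3.1, Lemma 3.1 and (3.3), for large $K_1$,

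$$\max_{\mathbf i}|v_{\mathbf i}|\le\operatorname{osc}(\hat r-r)+\Big|\frac1{N'}\sum_{\mathbf j\in I_0}Z_{\mathbf j}\Big|\le h_*/\ell$$

with probability at least $1-N^{-2}-O(N^{-4})$. Since $\gamma D\le1$, a large $K_1$ also gives $kb\ge\ell^2N^{2\gamma\varpi_1}$.

Condition on the variables preceding $I_{2T+1}$, and put $R_{\mathbf i}=|Z^*_{\mathbf i}+v_{\mathbf i}-z|$. These distances are independent. By (A1),

$$ct^d\le\mathbb P(R_{\mathbf i}\le t)\le Ct^d\qquad\text{for }2h_*/\ell\le t\le1/2.$$

On $\Omega$, inequality (3.3) therefore shows that $ch_*\le\hat h\le Ch_*$ and that the denominator in (2.5) is at least $ck$, outside an event of probability $N^{-4}$.

For fixed $h\in[ch_*,Ch_*]$ and $|w|\le2$, consider

$$\sum_{\mathbf i\in I_{2T+1}}L(R_{\mathbf i}/h)\Big\{L_b(w-W^*_{\mathbf i})-\big(L_b*f(\cdot\mid Z^*_{\mathbf i})\big)(w)\Big\}.$$

Its terms are independent, centered and bounded by $C/b$, and their total variance is at most $Ck/b$. By (3.3), the sum is at most $C\sqrt{k\ell/b}$ in absolute value, outside an event of probability smaller than any prescribed power of $1/N$.

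The sum is Lipschitz in $(h,w)$ with a constant polynomial in $N$. A union bound over a polynomial grid therefore makes the bound uniform in $(h,w)$. The numerator and denominator in (2.5) are likewise Lipschitz in the data for a fixed bandwidth. Replacing the original variables by the starred ones is thus negligible when $A$ is large.

If $R_{\mathbf i}\le\hat h$, then $|Z^*_{\mathbf i}-z|\le Ch_*$. By (A4) and the symmetry of $L$,

$$\big|\big(L_b*f(\cdot\mid Z^*_{\mathbf i})\big)(w)-f(w\mid z)\big|\le C(h_*^{\varpi_1}+b^{\varpi_2}).$$

Both $\hat f$ and $f$ vanish for $|w|>2$. Hence

$$\sup_w|\hat f(w\mid z)-f(w\mid z)|\le C\Big(h_*^{\varpi_1}+b^{\varpi_2}+\sqrt{\ell/(kb)}\Big)\le\ell^KN^{-\gamma\varpi_1}.$$

Under (A5), the definition of $\hat\theta(z)$ gives

$$(\hat\theta(z)-\theta(z))^2\le2\Lambda\sup_w|\hat f(w\mid z)-f(w\mid z)|,$$

which proves the second assertion. ∎

### Proof of Theorem 3.4

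After a rotation and a dilation of $\mu_0$, we may assume that $z\in S_0$.

Choose a smooth even density $f_0$ supported in $[-1,1]$, nonincreasing on $[0,1]$, and equal to $c_0-c_1w^2>0$ on $[-1/2,1/2]$, with $c_1>0$. Choose a smooth odd function $\chi$ supported in $[-1,1]$, with $\chi(w)=w$ on $[-1/2,1/2]$. For small $h$, put $b=h^{\varpi_1/\varpi_2}$ and

$$f_\lambda(w)=f_0(w)+\lambda c_2h^{\varpi_1}\chi(w/b),\qquad0\le\lambda\le1,$$

where $c_2$ is a small constant. These functions are densities and are uniformly Hölder of order $\varpi_2$. They satisfy

$$\sup_w|f_\lambda(w)-f_{\lambda'}(w)|=c_2\|\chi\|_\infty|\lambda-\lambda'|h^{\varpi_1}.$$

If $\varpi_2=2$, then $f_\lambda''\le-c_1$ on $[-1/2,1/2]$ for small $c_2$. Hence (A5) holds, and the mode of $f_\lambda$ is $\lambda c_2h^{\varpi_1/2}/(2c_1)$. We use this family at two scales.

*The scale $h=N^{-1/D}$.* Take $r=0$ and $\mu=\mu_0$. Compare the conditional densities $f_0$ and $f_{\lambda(\xi)}$, where $\lambda(\xi)=(1-|\xi-z|/h)_+$. Both satisfy (A4). The Kullback–Leibler divergence between the two samples is at most

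$$Cc_2^2Nh^dh^{2\varpi_1}b=Cc_2^2.$$

For small $c_2$, Pinsker's inequality shows that every test between them has an error probability of at least $1/4$. At $z$, the two values of $\lambda$ are 0 and 1.

*The scale $h=\delta=N^{-s/M}$.* Use the two models in (a8). In both, given $(\xi_{\mathbf i},U_{\mathbf i},V_{\mathbf i})$, draw $W_{\mathbf i}$ independently from $f_\lambda$ with $\lambda=\mathbf 1\{U_{\mathbf i}=0\}$. The observations, including the responses, still have the same law.

In (I), the conditional density given $Z_{\mathbf i}$ has parameter $\mathbf 1\{U_{\mathbf i}=0\}$. In (II), its parameter is $\mathbb P(U_{\mathbf i}=0\mid U_{\mathbf i}+V_{\mathbf i})$, because $f_\lambda$ is affine in $\lambda$. Both covariate laws are centered, and distinct layers are at least $\delta$ apart, so (A4) holds. At $z$, the two values of $\lambda$ are 1 and $1/3$.

At either scale, the target densities differ by at least $ch^{\varpi_1}$. If $\varpi_2=2$, the modes differ by at least $ch^{\varpi_1/2}$. Any estimator therefore errs by at least half of this separation, with probability at least $1/4$, in some admissible model. The larger of the two scales is $N^{-\gamma}$, which proves the theorem. ∎
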